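# Sharp Identification of Strategic Network Formation Models with Unobserved Heterogeneity: An Information Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize what the subnetwork frequencies of one large dense network reveal about a link formation game with individual fixed effects. The endogenous network statistic is bounded but otherwise arbitrary, the shock distribution may be unknown, and equilibrium selection is unrestricted. Gao, Li and Xu (2026) obtain outer regions for this model from tetrad and cycle inequalities. We obtain the sharp set. A parameter belongs to it if and only if a dyad's outcome can be coupled with its shock so that the link equation holds and the outcome carries no more information about the shock than the entropy of the link. A single potential game attains the set at all nonzero strategic coefficients. The set lies inside every tetrad and cycle region, and it can sign the strategic effect when those regions are the whole parameter space. We also give a finite-sample confidence set that asymptotically excludes every point outside it.

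## 1 Introduction

Two agents may be linked because they are alike, because both are gregarious, or because the rest of the network makes their link valuable. Only the last of these is a strategic effect, and an empirical model has to separate it from the other two. With a single network, the usual evidence is the frequency with which small configurations of links and covariates occur.

Gao, Li and Xu (2026), henceforth GLX, study a model that contains all three forces. Their main results, Theorems 1–3, place the true parameter in regions defined by inequalities on tetrads and general weighted cycles. The inequalities hold for any network statistic and any equilibrium selection. They give only outer regions, as GLX point out in their Remark 3, and it has not been known how much more can be learned at this level of generality.

This paper gives the exact answer for large dense networks. The inequalities of GLX treat the network statistic as an arbitrary endogenous regressor, but the statistic is a function of the links and the exogenous characteristics. Whatever links and statistics jointly reveal about the shocks is therefore revealed by the links alone, and the links cannot carry more information than their own entropy. In the limit this becomes a restriction on one dyad:

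$$
I(\text{shock};\ \text{link, statistic}\mid \text{agent types})\ \le\ H(\text{link}\mid\text{agent types}).
$$

Theorem 1 shows that the true parameter satisfies this restriction for every bounded statistic and every selection rule. No law of large numbers for the network is assumed. Theorem 2 is the converse: every parameter that satisfies the restriction generates the observed frequencies in some game. A single statistic, which defines a potential game, works for all frequencies and all nonzero strategic coefficients. Hence no valid argument from subnetwork frequencies that covers arbitrary statistics can give a smaller set.

The gain over the tetrad and cycle regions can be large. Our set is always contained in them (Proposition 1). Without exogenous covariates and with an unknown shock distribution they exclude nothing, whereas ours can determine the sign of the strategic effect (Corollary 1 and Example 2). The proof of Theorem 1 also yields a confidence set that is valid at every sample size and asymptotically excludes every point outside the sharp set (Theorem 3).

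The identification results concern dense networks. Only the coverage statement extends to the sparse designs that GLX also consider. In addition, sharpness refers to the class of all statistics, and knowledge of a particular statistic may supply further restrictions.

### Related Literature

The first related strand concerns identification in network formation. Graham (2017), Gao (2020) and Zeleneev (2026) allow unobserved heterogeneity without strategic interaction. De Paula, Richards-Shubik and Tamer (2018) and Sheng (2020) allow strategic interaction without fixed effects. GLX combine the two, using the bounding-by-$c$ device of Gao and Wang (2026). The closest later work is Gao and Li (2026), who derive finite-sample confidence sets and pathwise identifying restrictions at any density. Their model has no fixed effects, and they do not claim sharpness. We follow them in working realization by realization.

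A second strand characterizes sharp sets in incomplete models through couplings of observables and unobservables (Beresteanu, Molchanov and Molinari, 2011; Galichon and Henry, 2011; Chesher and Rosen, 2017). Applied to a whole game, that approach needs the distribution of the whole outcome, which one network does not reveal. Our completions are couplings of the same kind for one dyad, and Example 2 shows that they do not suffice without the information restriction. Proposition 2 is a single-network relative of the upper bound on outcome probabilities in Ciliberto and Tamer (2009) and Koh (2022). De Paula and Tang (2012) recover signs of interactions from correlations across many games of incomplete information. Li and Henry (2022) and Kaido and Zhang (2025) develop finite-sample inference for other incomplete models.

Our methods come from a third strand. Theorems 1 and 2 follow the pattern of the two halves of Shannon's (1959) rate–distortion theorem, using the method of types and random coding (Cover and Thomas, 2006). Related uses of entropy appear in Chatterjee and Varadhan (2011) for counting dense graphs, Backhausz and Szegedy (2018) for local statistics of random regular graphs, and Russo and Zou (2020) for selection bias. Potential games are due to Monderer and Shapley (1996), and Mele (2017) uses them for network formation. To our knowledge, the information restriction on equilibrium networks and its sufficiency are new.

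Section 2 sets out the model. Sections 3 and 4 establish validity and sharpness. Section 5 treats sign and point identification, Section 6 treats inference, and Section 7 concludes. Longer proofs are in the Appendix.

## 2 Model and Assumptions

### 2.1 Model Setup

There are $n$ agents and $N=\binom n2$ dyads. As in GLX, the undirected network $Y\in\{0,1\}^N$ satisfies

$$
Y_{ij}=\mathbf 1\{\delta_{ij}(\theta_0)\ge A_i+A_j+\varepsilon_{ij}\},\qquad \delta_{ij}(\theta):=Z_{ij}'\beta+X_{ij}'\gamma, \tag{1}
$$

where $\theta=(\beta,\gamma)\in\Theta$. The fixed effects $A_i$ and the shocks $\varepsilon_{ij}$ are unobserved. The exogenous covariates are $Z_{ij}=w(Z_i,Z_j)$ for a known symmetric function $w$. The endogenous covariates are

$$
X_{ij}=\phi_{ij}(Y,Z)\in\mathcal X:=[-\bar x,\bar x]^{d_x},\qquad \bar x>0. \tag{2}
$$

The *statistic* $\phi$ is any measurable function, and it may vary with the dyad and with $n$. An *equilibrium* is a solution of (1)–(2). The observed network is almost surely an equilibrium, selected in an arbitrary way. We call $D_{ij}:=(Y_{ij},X_{ij})$ the outcome of dyad $ij$.

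Throughout, $H$ is entropy, $I$ is mutual information, KL is relative entropy, and $h(p):=-p\log p-(1-p)\log(1-p)$.

### 2.2 Assumptions

**Assumption 1 (Random Sampling).** The pairs $(Z_i,A_i)$ are i.i.d., and $Z_i$ lies in a compact Euclidean set $\mathcal Z$ on which $w$ is continuous. Neither $w$ nor the law of $(Z_i,A_i)$ depends on $n$.

**Assumption 2 (Exogeneity).** The collections $Z=(Z_i)$ and $\varepsilon=(\varepsilon_{ij})$ are independent.

**Assumption 3 (Pairwise Shocks).** The $\varepsilon_{ij}$ are i.i.d. with CDF $F_0\in\mathcal F$, where $\mathcal F$ is a given class of continuous, strictly increasing CDFs on $\mathbb R$.

These are Assumptions 1–3 of GLX with regularity conditions added. Holding the primitives fixed as $n$ grows makes the network dense. The fixed effects may depend on both $Z$ and $\varepsilon$, and the covariates $Z_i$ may be discrete or absent. Taking $\mathcal F$ as large as possible gives the nonparametric case of GLX's Theorem 1, and a parametric family gives the case of their Theorem 2.

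### 2.3 Subnetwork Frequencies

Given data $(z,y,x)$ on $n$ agents, sample agents $\iota_1,\iota_2,\ldots$ uniformly with replacement. Record the characteristics $z_{\iota_i}$ and the outcomes of the dyads $\iota_i\iota_j$, using the value zero when $\iota_i=\iota_j$. Let $\hat P(z,y,x)$ be the law of this infinite array, and put $\hat P_n:=\hat P(Z,Y,X)$. It lists the frequencies of all triads, tetrads and larger subnetworks.

Give arrays the metric $\sum_{m\ge1}2^{-m}\min\{1,d_m\}$, where $d_m$ is the largest coordinate discrepancy among the first $m$ agents. Let $d$ be the associated Wasserstein distance on the set $\mathcal P$ of laws. It metrizes weak convergence, and $\mathcal P$ is compact, so $(\hat P_n)$ always has limit points. Convergence of $\hat P_n$ to a fixed $P$ is our counterpart of GLX's Assumption 4′.

**Definition 1 (Identified Set).** The set $\Theta_I(P;\phi)$ consists of those $\theta\in\Theta$ for which some model with parameter $\theta$ and statistic $\phi$, satisfying Assumptions 1–3, has $\hat P_n\to P$ in probability.

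Every limit point is exchangeable. It is also dissociated, meaning that subarrays on disjoint sets of agents are independent. We use the Aldous–Hoover theorem in the following form (Kallenberg, 2005, Chapter 7). *An exchangeable, dissociated, symmetric array with entries in compact metric spaces can be generated from i.i.d. uniform types $U_i\in[0,1]$. Each agent's entry is a fixed function of her type. Given all types, the dyadic entries are independent with laws $Q_{U_iU_j}$, for a measurable kernel satisfying $Q_{uu'}=Q_{u'u}$.*

Types are not observed, but the law that they assign to a dyad can be read off the rest of the array.

**Lemma 1.** *In such a representation, the conditional law of the entry of dyad $12$ given all other dyadic entries is almost surely $Q_{U_1U_2}$.*

Let $\pi_{ij}$ be the conditional law under $P$ of $D_{ij}$ given all other dyadic outcomes, and let $W_{ij}:=\pi_{ij}(Y_{ij}=1)$. By Lemma 1, $\pi_{12}$ is the law of $D_{12}$ given $\mathbf U:=(U_1,U_2)$ in every representation of $P$. In particular, $H(Y_{12}\mid\mathbf U)=\mathbb E\,h(W_{12})$ is determined by $P$.

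## 3 Identifying Restrictions

### 3.1 A Counting Inequality

We begin at a fixed $n$. The ranks $V_{ij}:=F_0(\varepsilon_{ij})$ are i.i.d. uniform. By (1), the inequalities

$$
(2Y_{ij}-1)\,\big\{F(\delta_{ij}(\theta)-a_i-a_j)-v_{ij}\big\}\ge0\quad\text{for all dyads } ij \tag{3}
$$

hold at $(\theta,F,a,v)=(\theta_0,F_0,A,V)$.

Fix an integer $K\ge2$. Cut $[0,1]$ into $K$ equal intervals and $\mathcal X$ into $K^{d_x}$ equal cubes, and let $[v]$ and $[x]$ be the centers of the cells containing $v$ and $x$. A *labeling* is a map $\lambda:\{1,\ldots,n\}\to\{1,\ldots,K\}$. The *block* $B_{ij}$ is the unordered pair of the labels of $i$ and $j$. Write $\hat H$ for entropy when a dyad is drawn uniformly, and consider

$$
\begin{aligned}
\log K-\hat H([v]\mid B)&\le\kappa,\\
\log K-\hat H([v]\mid B,Y,[X])&\le\hat H(Y\mid B)+\kappa.
\end{aligned}\tag{4}
$$

The first line says that the ranks are nearly uniform within blocks. The second limits how much the outcomes reveal about the ranks.

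**Lemma 2.** *Let Assumptions 2 and 3 hold, let $\alpha\in(0,1)$, and set*

$$
\kappa=\frac{n\log K+2K^{d_x+3}\log(N+1)+\log(2/\alpha)}{N}. \tag{5}
$$

*With probability at least $1-\alpha$, the ranks $v=V$ satisfy (4) for every labeling.*

*Proof.* Condition on $Z$ and fix $\lambda$. Each possible array $[V]$ then has probability $K^{-N}$. There are at most $(N+1)^{2K^{d_x+3}}$ tables of counts of $(B,Y,[X],[V])$. Fix one such table, and compute entropies from it.

A multinomial coefficient is at most the exponential of its total count times its entropy. Hence at most $e^{N\hat H(Y\mid B)}$ networks $y$ are compatible with the table. Each such $y$ determines $x=\phi(y,Z)$, and at most $e^{N\hat H([V]\mid B,Y,[X])}$ arrays $[V]$ then produce the table. The probability that *some* network produces the table is therefore at most

$$
\exp\big(-N\{\log K-\hat H([V]\mid B,Y,[X])-\hat H(Y\mid B)\}\big).
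$$

This is below $e^{-N\kappa}$ if the table violates the second line of (4). Summing over tables and the $K^n$ labelings gives at most $\alpha/2$.

Similarly, a table of $(B,[V])$ has probability at most $\exp(-N\{\log K-\hat H([V]\mid B)\})$. So the first line fails for some labeling with probability at most $\alpha/2$. ∎

The union bound runs over all networks, so equilibrium selection plays no role. It also runs over all labelings, at a cost of order $n$ against $N$ shocks. This is why the fixed effects may depend on the shocks.

### 3.2 The Information Restriction

As $n$ and $K$ grow, labels become types, and (3)–(4) take the following form.

**Definition 2 (Completion).** A *completion* of $P$ at $(\theta,F)$ consists of measurable functions $z:[0,1]\to\mathcal Z$ and $a:[0,1]\to\mathbb R$ and a symmetric kernel $Q$ of laws on $\{0,1\}\times\mathcal X\times\mathbb R$. It generates an array by setting $Z_i=z(U_i)$ and $A_i=a(U_i)$, and drawing $(Y_{ij},X_{ij},\varepsilon_{ij})\sim Q_{U_iU_j}$ independently given the types. We require that:

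- **(C1)** the array $(Z,Y,X)$ has law $P$;
- **(C2)** $\varepsilon_{12}$ has CDF $F$ and is independent of $\mathbf U$;
- **(C3)** $Y_{12}=\mathbf 1\{\delta_{12}(\theta)\ge A_1+A_2+\varepsilon_{12}\}$ almost surely.

The completion is *attainable* if, in addition,

$$
I(\varepsilon_{12};\,Y_{12},X_{12}\mid\mathbf U)\ \le\ H(Y_{12}\mid\mathbf U). \tag{6}
$$

Define

$$
\Theta^{\rm info}(P):=\{\theta\in\Theta:\ P\text{ has an attainable completion at }(\theta,F)\text{ for some }F\in\mathcal F\}.
$$

This set involves neither $\phi$ nor an equilibrium computation. For the next statement, place the games for different $n$ on one probability space in any way.

**Theorem 1 (Information Restriction).** *Let Assumptions 1–3 hold, with any statistic and any equilibrium selection. Almost surely, every limit point $P$ of $(\hat P_n)$ has an attainable completion at $(\theta_0,F_0)$. In particular,*

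$$
\Theta_I(P;\phi)\subseteq\Theta^{\rm info}(P)\quad\text{for every }P\text{ and }\phi.
$$

The proof is in Appendix A.3. For a given pair of types, minimizing the information in (6) subject to (C1)–(C3) is a convex problem with fixed marginals. For a binary statistic it has a closed-form solution.

**Example 1 (Binary Statistic).** Let $X_{12}\in\{0,1\}$ and $\gamma>0$. Fix a representation of $P$ and a function $a$. Write $\pi=\pi_{12}$, $W=W_{12}$ and $p_x=F(Z_{12}'\beta+\gamma x-A_1-A_2)$.

Condition (C3) forces $Y_{12}=1$ when the rank of the shock is below $p_0$. It forces $Y_{12}=X_{12}$ between $p_0$ and $p_1$, and $Y_{12}=0$ above $p_1$. These requirements and the marginals determine the joint law of the outcome and the interval containing the rank. Its cells are nonnegative exactly when

$$
\pi(1,0)\le p_0\le W\le p_1\le1-\pi(0,1).
$$

Information is smallest when the outcome depends on the shock only through that interval. Restriction (6) then reads

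$$
H(X_{12}\mid Y_{12},\mathbf U)\le\mathbb E\Big[p_0\,h\Big(\frac{\pi(1,0)}{p_0}\Big)+(p_1-p_0)\,h\Big(\frac{W-p_0}{p_1-p_0}\Big)+(1-p_1)\,h\Big(\frac{\pi(0,1)}{1-p_1}\Big)\Big].
$$

### 3.3 Relation to Tetrad and Cycle Restrictions

GLX assign nonzero weights $\omega_e$ to some dyads within a finite set $S$ of agents. Let $\sigma_i$ be the total weight at agent $i$, and let $S_R=\{i\in S:\sigma_i\ne0\}$. Let $T$ be the event that the positively weighted links are present and the negatively weighted links are absent, and let $T'$ be the reverse pattern. Put

$$
p_L=\mathbb P\Big(T,\ \sum_e\omega_e\delta_e(\theta)\le c\ \Big|\ Z_S\Big),\qquad p_U=1-\mathbb P\Big(T',\ \sum_e\omega_e\delta_e(\theta)>c\ \Big|\ Z_S\Big).
$$

Their Theorem 3 requires $\sup p_L\le\inf p_U$ for each $c$ and $Z_{S_R}$, with the extrema taken over the remaining characteristics. Their Theorem 1 is the case of a four-cycle with weights $\pm1$ in alternation. Their Theorem 2 also requires the CDF of the corresponding sum of four shocks to lie between the two sides. We evaluate these regions under $P$, with essential suprema and infima.

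**Proposition 1.** *The set $\Theta^{\rm info}(P)$ is contained in each of these regions, for every class of weighted configurations.*

*Proof.* Take a completion at $(\theta,F)$ and let $\xi=\sum_i\sigma_iA_i+\sum_e\omega_e\varepsilon_e$. By (C3), $\xi\le\sum_e\omega_e\delta_e(\theta)$ on $T$, and the reverse inequality holds on $T'$. Hence $p_L\le\mathbb P(\xi\le c\mid Z_S)\le p_U$. The pairs $(Z_i,A_i)$ are i.i.d., and by (C2) the shocks are i.i.d. $F$ and independent of them. So the middle term depends only on $Z_{S_R}$. For the four-cycle it is the CDF of the signed sum of four independent draws from $F$. ∎

This is GLX's own argument, and it does not use (6). Example 2 shows that (6) can exclude values that satisfy all their inequalities.

## 4 Sharpness

We now show that nothing has been left out. For a network $y$ and a dyad $e$, let $y^{+e}$ and $y^{-e}$ denote $y$ with link $e$ present and absent. Call $\phi$ a *potential statistic* if, for each $n$,

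$$
\phi_e(y)=\Phi(y^{+e})-\Phi(y^{-e})\quad\text{for some }\Phi:\{0,1\}^N\to\mathbb R^{d_x}. \tag{7}
$$

The number of common friends has this form, with $\Phi$ the number of triangles. A potential statistic does not depend on the dyad's own link.

The resulting game has an equilibrium for every parameter and every realization. To see this, choose among the maximizers of

$$
\sum_{i<j}y_{ij}(Z_{ij}'\beta-A_i-A_j-\varepsilon_{ij})+\gamma'\Phi(y)
$$

one with the most links. Its present links have nonnegative surplus and its absent links have negative surplus.

**Theorem 2 (Sharpness).**

*(a) There is a potential statistic $\phi^*$, depending only on the sets $\mathcal Z$ and $\mathcal X$, such that for every $P$ and every class $\mathcal F$,*

$$
\Theta_I(P;\phi^*)\cap\{\gamma\ne0\}=\Theta^{\rm info}(P)\cap\{\gamma\ne0\}.
$$

*(b) For every $P$ and every class $\mathcal F$,*

$$
\bigcup_\phi\Theta_I(P;\phi)=\Theta^{\rm info}(P).
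$$

*In both parts, the model generating $P$ can be chosen with $\varepsilon$ independent of $(Z,A)$ and with a deterministic selection rule.*

The proof is in Appendix A.4. Its idea is to attach an array of covariates at random to each network. About $e^{NH}$ networks have the required link frequencies, where $H$ is the right side of (6). Each fits the shocks with probability about $e^{-NI}$, where $I$ is the left side. When $I<H$, some network fits. The proof also handles the case $I=H$, makes one random choice serve all $(P,\theta,F)$, and gives the statistic the form (7).

**Remark 1 (What Cannot Be Improved).** Suppose a region is computed from $P$ and contains the true parameter for every statistic, as the regions of GLX do. By part (b), it contains $\Theta^{\rm info}(P)$. By part (a), this remains true away from $\gamma=0$ if validity is required only for potential games with shocks independent of the fixed effects. Taking $\mathcal F=\{F\}$ shows that the two theorems also characterize the joint set for $(\theta,F)$.

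## 5 Sign and Point Identification

Restriction (6) has a simple consequence: the structural model must predict links at least as well as the best predictor that uses types alone. Let $r:=F(\delta_{12}(\theta)-A_1-A_2)$.

**Proposition 2.** *Every attainable completion satisfies*

$$
\mathbb E\big[-Y_{12}\log r-(1-Y_{12})\log(1-r)\big]\le\mathbb E\,h(W_{12}). \tag{8}
$$

*Proof.* By (C2), the left side of (6) is the expected relative entropy of the law of $\varepsilon_{12}$ given $(D_{12},\mathbf U)$ with respect to $F$. By (C3), that law is carried by a half-line of $F$-measure $r^{Y_{12}}(1-r)^{1-Y_{12}}$. A law carried by a set of measure $q$ has relative entropy at least $-\log q$. ∎

Write $\mathrm{Cov}_\pi$ for covariance under $\pi_{12}$, which is determined by $P$.

**Corollary 1 (Sign Identification).**

*(a) Let $d_x=1$, and let $X_{12}$ be nondegenerate under $\pi_{12}$ with positive probability. Suppose that, almost surely, $\mathrm{Cov}_\pi(Y_{12},\mathbf 1\{X_{12}>c\})\ge0$ for all $c$. Then $\gamma\ge0$ throughout $\Theta^{\rm info}(P)$, for every class $\mathcal F$. If these covariances are instead nonpositive, then $\gamma\le0$.*

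*(b) Let the shocks be standard logistic, and let $\Sigma:=\mathbb E\,\mathrm{Cov}_\pi(X_{12},Y_{12})$. Then $\gamma'\Sigma\ge0$ throughout $\Theta^{\rm info}(P)$. The inequality is strict unless $\gamma'X_{12}$ is almost surely degenerate under $\pi_{12}$.*

*Proof.* Let $\mathrm{kl}$ denote relative entropy between Bernoulli laws. Given $\mathbf U$, the variable $r$ is bounded away from zero and one. So (8) can be written as

$$
\mathbb E\Big\{\mathbb E[\mathrm{kl}(W_{12},r)\mid\mathbf U]-\mathrm{Cov}\Big(Y_{12},\log\frac r{1-r}\ \Big|\ \mathbf U\Big)\Big\}\le0. \tag{9}
$$

For (a), suppose $\gamma<0$. Given $\mathbf U$, the log odds is a continuous, strictly decreasing function of $X_{12}$. It is therefore a constant minus a positive mixture of the indicators $\mathbf 1\{X_{12}>c\}$, so the covariance in (9) is nonpositive. Then (9) forces $r=W_{12}$ almost surely. This makes $X_{12}$ a function of $\mathbf U$, a contradiction. The other sign is symmetric.

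For (b), the covariance equals $\gamma'\mathrm{Cov}_\pi(X_{12},Y_{12})$. Hence $\gamma'\Sigma\ge\mathbb E\,\mathrm{kl}(W_{12},r)$, and the right side vanishes only if $\gamma'X_{12}$ is a function of $\mathbf U$. ∎

No instrument appears in Corollary 1, although $X_{ij}$ is endogenous.

**Example 2 (Couples).** Agents are arranged in fixed couples, and $\tau(i)$ is the partner of $i$. A link is worth more when the two partners are also linked, so $X_{ij}=Y_{\tau(i)\tau(j)}$ and $\gamma_0>0$. Set $X_{ij}=0$ within couples, and for the unmatched agent when $n$ is odd. There are no exogenous covariates. The fixed effects have any distribution and are independent of the shocks, and the largest equilibrium is played.

Subnetworks on disjoint sets of couples are independent, so $\hat P_n$ converges. In the limit, $(A_i,A_{\tau(i)})$ serves as the type. Let $p_x=F_0(\gamma_0x-A_i-A_j)$, and define $p_x'$ in the same way for the partners. Given types,

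$$
\mathbb P(Y_{ij}=X_{ij}=1)=p_1p_1',\qquad \mathbb P(Y_{ij}=1)=p_1p_1'+p_0(1-p_1')<p_1,
$$

and likewise $\mathbb P(X_{ij}=1)<p_1'$. The covariance is thus positive, and Corollary 1 excludes every $\gamma<0$. With $\Theta=\mathbb R$ and $\mathcal F$ unrestricted, rescaling the true model gives

$$
(0,\infty)\subseteq\Theta^{\rm info}(P)\subseteq[0,\infty).
$$

By contrast, the regions in GLX's Theorems 1 and 3 equal $\mathbb R$. There is no covariate to vary, and $p_L\le p_U$ holds because the two events involved are disjoint.

The sign comes from (6) and not from (C1)–(C3), even when $F_0$ is known. Let the fixed effects be constant, so that $\pi=\pi_{12}$ is nonrandom and $\pi(1,1)<W_{12}$. Choose a constant $a$ with $F_0(-2a)=W_{12}$, and set $Y_{12}=\mathbf 1\{\varepsilon_{12}\le-2a\}$. When $Y_{12}=1$, set $X_{12}=\mathbf 1\{F_0(\varepsilon_{12})\le\pi(1,1)\}$. Otherwise draw $X_{12}$ from its law under $\pi$ given $Y_{12}=0$. This is a completion at every $\gamma<0$ with $F_0(\gamma-2a)\ge\pi(1,1)$. By the proof of Proposition 1, even the parametric region of GLX contains negative values.

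The opposite case arises when the statistic is an average over many agents.

**Corollary 2 (Point Identification).** *Suppose $X_{12}$ is almost surely degenerate under $\pi_{12}$. For a dyadic variable $G$, write $\Delta G:=G_{12}+G_{34}-G_{14}-G_{23}$. Every completion at $(\theta,F)$ satisfies*

$$
\Delta F^{-1}(W)=\Delta Z'\beta+\Delta X'\gamma\quad\text{almost surely}.
$$

*If $\mathcal F=\{F_0\}$ and $(\Delta Z,\Delta X)$ has a nonsingular second-moment matrix under $P$, then $\Theta^{\rm info}(P)$ contains at most one point.*

*Proof.* Here $r$ is a function of $\mathbf U$, so (C2) and (C3) give $W_{12}=r$. Apply $F^{-1}$ and take the tetrad difference. ∎

**Remark 2 (Common Friends and the Jaccard Index).** Let $X_{ij}=(n-2)^{-1}\sum_kY_{ik}Y_{jk}$. Under $\hat P_n$, given two distinct sampled agents, the products $Y_{1k}Y_{2k}$ for $k\ge3$ are i.i.d. with mean $X_{12}+O(1/n)$. Every limit point therefore satisfies

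$$
\mathbb E\Big(X_{12}-\frac1m\sum_{k=3}^{m+2}Y_{1k}Y_{2k}\Big)^2\le\frac1m .
$$

So $X_{12}$ is a function of the other dyads, and Corollary 2 applies. The Jaccard index is a ratio of two such averages. Its denominator has a positive limit, because $W_{12}>0$ in any completion. For these statistics, under the rank condition and with any known $F_0$, our set is $\{\theta_0\}$. The logistic form and the isolation conditions of GLX's Theorem 4 are not needed in the dense limit.

## 6 Inference from a Single Network

Lemma 2 can be inverted. Let $\mathcal C_n$ be the set of $\theta\in\Theta$ for which there exist $F\in\mathcal F$, $a\in\mathbb R^n$ and $v\in[0,1]^N$ such that (3) holds and (4) holds for every labeling, with $\kappa$ given by (5).

**Theorem 3 (Confidence Set).**

*(a) Under Assumptions 2 and 3, $\mathbb P(\theta_0\in\mathcal C_n)\ge1-\alpha$ for every $n$ and $K$.*

*(b) Suppose also that Assumption 1 holds, that $\Theta$ is compact, that $\mathcal F$ is compact in the supremum norm, and that $\hat P_n\to P$ in probability. Fix $\alpha$, and let $K=K_n\to\infty$ with $K_n^{d_x+3}\log n=o(n^2)$. Then for every $\eta>0$, with probability tending to one, all of $\mathcal C_n$ lies within distance $\eta$ of $\Theta^{\rm info}(P)$.*

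The proof is in Appendix A.5. Part (a) allows $w$ and the fixed effects to vary with $n$, so it holds at any density. We do not claim that $\mathcal C_n$ is easy to compute. Imposing (4) for only some labelings, even ones chosen from the data, enlarges the set and preserves coverage.

## 7 Conclusion

In a large dense network, the general link formation model with fixed effects has two implications for subnetwork frequencies. The outcome of a dyad must admit a coupling with its shock that satisfies the link equation, and that coupling must use no more information than the link can carry. The tetrad and cycle inequalities follow from the first implication. The second completes the characterization and can sign the strategic effect without an instrument. The corresponding characterization for networks of bounded degree remains open, since there the fixed effects are as numerous as the links.

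## A Proofs

Besides the chain rule and data processing, we use three standard facts.

- **(F1)** Relative entropy is jointly convex, and jointly lower semicontinuous under weak convergence (Dupuis and Ellis, 1997, Lemma 1.4.3).
- **(F2)** Along an increasing sequence of $\sigma$-fields, mutual information converges to its value at the limiting $\sigma$-field. So does the conditional entropy of a finitely valued variable (Gray, 2011).
- **(F3)** In an array generated from a kernel, the average of a square-integrable function over $m$-tuples of the first $n$ agents has variance $O(1/n)$, because disjoint tuples are independent. In particular, $\hat P$ computed from the first $n$ agents converges in probability to the law of the array.

### A.1 Proof of Lemma 1

We use a spectral argument familiar from graph limit theory (Lovász, 2012). Let $E_{ij}$ denote the dyadic entries, and let $\mathcal R$ be generated by all of them except $E_{12}$. Given $\mathcal R$ and all types, $E_{12}$ has law $Q_{U_1U_2}$. For continuous $f$ with $|f|\le1$, put $k(u,u')=\int f\,dQ_{uu'}$. It suffices to show that $k(U_1,U_2)$ is $\mathcal R$-measurable up to null sets, since countably many such $f$ determine a law.

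Let $\mathsf k$ be the integral operator with kernel $k$. For $s\ge2$, average the product

$$
f(E_{1i_1})f(E_{i_1i_2})\cdots f(E_{i_{s-1}2})
$$

over distinct $i_1,\ldots,i_{s-1}\in\{3,\ldots,m\}$. Given $\mathbf U$, the average has variance $O(1/m)$, and its mean is the kernel of $\mathsf k^s$ at $\mathbf U$. That value is therefore $\mathcal R$-measurable.

The operator $\mathsf k$ is self-adjoint and Hilbert–Schmidt, with eigenvalues in $[-1,1]$. Hence $\mathsf k-\mathsf k(1-\mathsf k^2)^j\to\mathsf k$ in Hilbert–Schmidt norm as $j\to\infty$. Each term of this sequence is a linear combination of powers $\mathsf k^s$ with $s\ge3$. So $k(U_1,U_2)$ is an $L^2$ limit of $\mathcal R$-measurable variables. ∎

### A.2 Passing to the Limit

Theorems 1 and 3 both rest on the following deterministic statement.

**Lemma 3.** *Along an infinite set of $n$, let $K_n\to\infty$, $\kappa_n\to0$ and $\theta_n\to\theta$. Let $F_n\to F$ uniformly, where $F$ is a continuous, strictly increasing CDF. For each $n$, let the nonrandom arrays $(z,a,y,x,v)$ satisfy (3) at $(\theta_n,F_n)$, and satisfy (4) at $(K_n,\kappa_n)$ for every labeling. Suppose that $\hat P(z,y,x)\to P$ and that either*

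*(i) the empirical laws of $a$ are tight, or*

*(ii) $0<W_{12}<1$ almost surely under $P$.*

*Then $P$ has an attainable completion at $(\theta,F)$.*

*Proof.* **Step 1: A joint limit.** Sample agents $\iota_1,\iota_2,\ldots$ as in Section 2.3. Record $(z_i,a_i)\in\mathcal Z\times[-\infty,\infty]$ for agents and $e_{ij}=(y_{ij},x_{ij},v_{ij})$ for dyads, with $e_{ii}=0$. By compactness, the laws of these arrays converge along a subsequence. The limit is exchangeable and dissociated, so it has a representation with types $U_i$ and a kernel $Q$. Write its entries as $(Z_i,A_i)$ and $E_{ij}=(D_{ij},V_{ij})$. Its observable part has law $P$, which is (C1).

Choose finite partitions $q_1,q_2,\ldots$ of $\{0,1\}\times\mathcal X\times[0,1]$, each refining the last, with mesh tending to zero. Choose them so that cell boundaries have probability zero under the law of $E_{12}$. Let $R_m$ list the cells $q_m(E_{ij})$ for all dyads within $\{1,\ldots,m+2\}$ other than $12$. The $\sigma$-fields $\sigma(R_m)$ increase to $\mathcal R$, the $\sigma$-field of all dyadic entries other than $E_{12}$.

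**Step 2: Labelings from sampled agents.** Fix $m$ and return to the $n$th sampled array. Given $\omega=(\iota_3,\ldots,\iota_{m+2})$, label agent $i$ by

$$
\lambda_i=\big(q_m(e_{i\iota_3}),\ldots,q_m(e_{i\iota_{m+2}})\big).
$$

For large $n$ there are at most $K_n$ such labels, so (4) applies.

Condition on $\iota_1\ne\iota_2$. This event is independent of $\omega$ and does not affect weak limits. Given $\omega$, the dyad $\iota_1\iota_2$ is then uniform. Given also its block, the order of its two labels is independent of its entry. Averaging (4) over $\omega$ therefore gives the same inequalities for the sampled array, with $(\omega,\lambda_{\iota_1},\lambda_{\iota_2})$ in place of $B$.

The variable $R_m$ is a function of this triple. Conditioning on $R_m$ instead can only raise each conditional entropy, which preserves both inequalities:

$$
\begin{aligned}
\log K_n-H([V_{12}]\mid R_m)&\le\kappa_n,\\
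\log K_n-H([V_{12}]\mid R_m,Y_{12},[X_{12}])&\le H(Y_{12}\mid R_m)+\kappa_n.
\end{aligned}\tag{10}
$$

**Step 3: The information restriction.** Each left side of (10) is a relative entropy. It compares the joint law of $[V_{12}]$ and the conditioning variables with the product of the uniform law on the $K_n$ cell centers and the law of those variables.

As $n\to\infty$, the vector $([V_{12}],Y_{12},[X_{12}],R_m)$ converges in law to $(V_{12},D_{12},R_m)$, and the discrete uniform law converges to Lebesgue measure. The entropy $H(Y_{12}\mid R_m)$ converges, because its arguments take finitely many values. By (F1), in the limit $V_{12}$ is uniform and independent of $R_m$, and

$$
I(V_{12};D_{12},R_m)\le H(Y_{12}\mid R_m).
$$

Now let $m\to\infty$. Then $V_{12}$ is independent of $\mathcal R$, and (F2) gives $I(V_{12};D_{12}\mid\mathcal R)\le H(Y_{12}\mid\mathcal R)$. By Lemma 1, $E_{12}$ has the same conditional law given $\mathcal R$ as given $\mathbf U$. Thus $V_{12}$ is uniform and independent of $\mathbf U$, and

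$$
I(V_{12};D_{12}\mid\mathbf U)\le H(Y_{12}\mid\mathbf U). \tag{11}
$$

With $\varepsilon_{ij}:=F^{-1}(V_{ij})$, these statements are (C2) and (6).

**Step 4: The link equation.** Let $O$ be the open set of arrays on which $\{A_1,A_2\}\ne\{-\infty,+\infty\}$. On $O$, the function $r=F(\delta_{12}(\theta)-A_1-A_2)$ is continuous, with $F(-\infty)=0$ and $F(\infty)=1$. So for $\eta>0$ the set

$$
O\cap\{(2Y_{12}-1)(r-V_{12})<-\eta\}
$$

is open. The covariates are bounded, $F$ is uniformly continuous, and $(\theta_n,F_n)\to(\theta,F)$. Hence (3) implies that, for large $n$, the $n$th sampled array lies in this set only if $\iota_1=\iota_2$. By the portmanteau theorem the set is null in the limit. Therefore $(2Y_{12}-1)(r-V_{12})\ge0$ almost surely on $O$.

Under (i), $A_1$ is finite almost surely. Under (ii), the last inequality gives $W_{12}=0$ on $\{A_1=A_2=+\infty\}$ and $W_{12}=1$ on $\{A_1=A_2=-\infty\}$. Both events must be null. Since $A_1$ and $A_2$ are i.i.d., $A_1$ is again finite.

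Finally, the left side of (11) is finite. The law of $V_{12}$ given $(D_{12},\mathbf U)$ is therefore absolutely continuous, and $V_{12}=r$ has probability zero. So $Y_{12}=\mathbf 1\{V_{12}\le r\}$ almost surely, which is (C3). ∎

### A.3 Proof of Theorem 1

Apply Lemma 2 with $\alpha=n^{-2}$ and $K_n=\lceil\log n\rceil$, so that $\kappa_n\to0$. By the Borel–Cantelli lemma, almost surely $V$ satisfies (4) for every labeling and all large $n$. By Hoeffding's inequality and the same lemma, the empirical laws of $A$ are almost surely tight. Condition (3) holds at the true values.

On the intersection of these events, apply Lemma 3 under (i) to any convergent subsequence of $(\hat P_n)$. This proves the first claim. The second follows because convergence in probability implies almost sure convergence along a subsequence. ∎

### A.4 Proof of Theorem 2

Theorem 1 gives the inclusions $\subseteq$. Steps 1–3 construct $\phi^*$ without reference to $(P,\theta,F)$. Steps 4–6 prove part (a), and Step 7 completes part (b). Only large $n$ matter, and we set $\phi^*=0$ for the others.

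**Step 1: Designs and targets.** Let $\mathcal X^{(l)}$ be the grid of points of $\mathcal X$ whose coordinates are integer multiples of $\bar x/l$. A *design* consists of positive integers $l$ and $L$, together with strictly positive rational probability vectors $\rho(\cdot\mid b,s)$ on $\mathcal X^{(l)}$. There is one vector for each unordered pair $b$ of labels in $\{1,\ldots,L\}$ and each $s\in\{0,1\}$.

There are countably many designs, which we enumerate. Let $J_n\le n$ be the largest number such that the first $J_n$ designs together use at most $n$ grid points. Call the set of those points $\mathcal X_n$. Note that $J_n\to\infty$.

For each network $y$, define a law $\mu_n(\cdot\mid y)$ on $\mathcal X_n^N$ in three stages. Pick one of the first $J_n$ designs uniformly. Pick labels $\lambda_i$ independently and uniformly from $\{1,\ldots,L\}$. Then draw $x_{ij}\sim\rho(\cdot\mid\{\lambda_i,\lambda_j\},y_{ij})$ independently across dyads. For any fixed design, all large $n$ and all label vectors $\lambda$,

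$$
\mu_n(x\mid y)\ge n^{-1}L^{-n}\prod_{i<j}\rho(x_{ij}\mid\{\lambda_i,\lambda_j\},y_{ij}). \tag{12}
$$

Fix dense sequences $z^1,z^2,\ldots$ in $\mathcal Z$ and $P^1,P^2,\ldots$ in $\mathcal P$. A *target* is a set of the form

$$
G=\big\{(y,x):\ (y_e,x_e)\in M_e\text{ for all dyads }e,\quad d(\hat P(\tilde z,y,x),P^j)\le1/k\big\},
$$

where $M_e\subseteq\{0,1\}\times\mathcal X_n$, $\tilde z\in\{z^1,\ldots,z^n\}^n$ and $1\le j,k\le n$. There are at most $4^{nN}n^{n+2}$ targets. Call a target *large* if

$$
m(G):=\sum_{(y,x)\in G}\mu_n(x\mid y)\ge e^n.
$$

**Step 2: A code that meets every large target.** Independently for each network $y$, draw $\chi(y)\sim\mu_n(\cdot\mid y)$, and independently mark $y$ with probability $N^{-3}$. A *codeword* is a marked network with no other marked network within Hamming distance 3. Distinct codewords are thus at distance at least 4.

At most $N^s$ other networks lie within distance $s$ of a given one. Each network is therefore a codeword with probability at least $N^{-3}(1-N^{-3})^{N^3}\ge1/(4N^3)$.

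Fix a large target $G$. Let $\mathcal E_y$ be the event that $y$ is a codeword and $(y,\chi(y))\in G$. Then $\sum_y\mathbb P(\mathcal E_y)\ge e^n/(4N^3)$.

Color the networks greedily with $N^6+1$ colors so that networks of the same color are at distance at least 7. The event $\mathcal E_y$ depends only on draws within distance 3 of $y$, so the events of one color are mutually independent. For some color, their probabilities sum to at least $e^n/(8N^9)$. Hence

$$
\mathbb P(\text{no }\mathcal E_y\text{ occurs})\le\exp\{-e^n/(8N^9)\}.
$$

For large $n$, this bound times the number of targets is less than one. We fix a realization in which every large target contains $(c,\chi(c))$ for some codeword $c$.

**Step 3: The potential.** If $y$ is obtained from a codeword $c$ by switching the single dyad $e$, put $\Phi(y)=(1-2c_e)\chi_e(c)$. Put $\Phi=0$ at all other networks, including the codewords. This is well defined because codewords are at distance at least 4. Define $\phi^*$ by (7). Checking the cases $c_e=0$ and $c_e=1$ gives

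$$
\phi^*(c)=\chi(c)\quad\text{for every codeword }c.
$$

Two adjacent networks cannot both be at distance exactly 1 from the code. Indeed, two neighbors of the same codeword are never adjacent, and distinct codewords would be within distance 3 of each other. So one of the two terms in (7) is always zero. Since $\mathcal X=-\mathcal X$, the statistic $\phi^*$ takes values in $\mathcal X$.

**Step 4: Making (6) strict.** Let $\theta\in\Theta^{\rm info}(P)$ have $\gamma\ne0$, and let $(z,a,Q)$ be an attainable completion at $(\theta,F)$. Fix an integer $k\ge1$ and put $\eta=1/k$. Keep $z$ and $a$ fixed, and for kernels satisfying (C2) define

$$
\mathcal J(Q):=H(Y_{12}\mid\mathbf U)-I(\varepsilon_{12};D_{12}\mid\mathbf U).
$$

The first term is concave in $Q$. The second is convex by (F1), because the law of the shock is fixed. So $\mathcal J$ is concave, and $\mathcal J(Q)\ge0$ by (6).

Choose $x^\circ\in\mathcal X$ with $\gamma'x^\circ\ne0$. Let $Q^\circ$ be the kernel under which $X_{12}=\pm x^\circ$ with equal probabilities, independently of $(\varepsilon_{12},\mathbf U)$, with $\varepsilon_{12}$ as in (C2) and $Y_{12}$ given by (C3). Under $Q^\circ$ the information equals $H(Y_{12}\mid X_{12},\mathbf U)$. Thus $\mathcal J(Q^\circ)=I(X_{12};Y_{12}\mid\mathbf U)$, which is positive because $F$ is strictly increasing. For $t\in(0,1)$, the mixture $(1-t)Q+tQ^\circ$ satisfies (C2) and (C3), and its value of $\mathcal J$ is at least $t\mathcal J(Q^\circ)>0$.

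Next, round each coordinate of $X_{12}$ up or down to the grid $\mathcal X^{(l)}$. Round in the direction that weakly raises $\gamma'X_{12}$ when $Y_{12}=1$, and weakly lowers it when $Y_{12}=0$. This preserves (C2) and (C3). The new outcome is a function of the old one with the same link, so $\mathcal J$ does not fall.

Call the resulting kernel $\tilde Q$, and let $\tilde P$ be the law of its observable array. Take $t$ small and $l$ large enough that $d(\tilde P,P)\le\eta/4$. Under $\tilde Q$ the outcome takes finitely many values, and the chain rule gives

$$
4\zeta:=\mathcal J(\tilde Q)=H(D_{12}\mid\varepsilon_{12},\mathbf U)-H(X_{12}\mid Y_{12},\mathbf U)>0. \tag{13}
$$

Put $\lambda_i=\lceil LU_i\rceil$. By (F2), $H(X_{12}\mid Y_{12},\lambda_1,\lambda_2)\to H(X_{12}\mid Y_{12},\mathbf U)$ as $L\to\infty$ through powers of two. The law of $X_{12}$ given $(Y_{12},\lambda_1,\lambda_2)$ is symmetric in the labels. Approximating it by strictly positive rational vectors yields a design $(l,L,\rho)$ with

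$$
\mathbb E\big[-\log\rho(X_{12}\mid\{\lambda_1,\lambda_2\},Y_{12})\big]\le H(X_{12}\mid Y_{12},\mathbf U)+2\zeta. \tag{14}
$$

**Step 5: The realized target is large.** Draw i.i.d. uniform $U_1,\ldots,U_n$ and set $(Z_i,A_i)=(z(U_i),a(U_i))$. Independently, draw i.i.d. shocks from $F$. These primitives satisfy Assumptions 1–3 and do not depend on $k$.

Define a target $G$ from the primitives and the integer $k$ as follows.

- Let $M_{ij}$ consist of the pairs $(y_{ij},x_{ij})\in\{0,1\}\times\mathcal X_n$ with $y_{ij}=\mathbf 1\{Z_{ij}'\beta+x_{ij}'\gamma\ge A_i+A_j+\varepsilon_{ij}\}$.
- Let $P^j$ be a fixed member of the dense sequence with $d(P^j,P)\le\eta/4$.
- Let $\tilde z_i$ be a point of $\{z^1,\ldots,z^n\}$ nearest to $Z_i$.

Since $\mathcal Z$ is compact, for large $n$ replacing $Z$ by $\tilde z$ moves $\hat P$ by at most $\eta/4$, whatever $(y,x)$ is.

Let $\nu_{ij}$ be the conditional law of the outcome given $(\varepsilon_{ij},U_i,U_j)$ under $\tilde Q$, and let $\nu=\prod_{i<j}\nu_{ij}$. Draw an auxiliary array $(\tilde Y,\tilde X)\sim\nu$. Together with the primitives, it is distributed as the first $n$ agents of the array generated by $\tilde Q$. For large $n$ its entries lie in the sets $M_{ij}$, by (C3). By (F3), $\hat P(Z,\tilde Y,\tilde X)$ is within $\eta/4$ of $\tilde P$ with probability tending to one. The triangle inequality then gives $(\tilde Y,\tilde X)\in G$.

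By (13) and (14), the variables

$$
\log\nu_{ij}(\tilde Y_{ij},\tilde X_{ij})-\log\rho(\tilde X_{ij}\mid\{\lambda_i,\lambda_j\},\tilde Y_{ij})
$$

have mean at most $-2\zeta$. They have finite variance, since the outcome takes finitely many values, $p\log^2p$ is bounded, and $\rho>0$. By (F3), with probability tending to one, $(\tilde Y,\tilde X)$ therefore lies in

$$
G':=\Big\{(y,x)\in G:\ \nu(y,x)\le e^{-\zeta N}\prod_{i<j}\rho(x_{ij}\mid\{\lambda_i,\lambda_j\},y_{ij})\Big\}.
$$

By Markov's inequality, $\nu(G')\ge1/2$ with probability tending to one over the primitives. On that event, (12) gives

$$
m(G)\ge n^{-1}L^{-n}e^{\zeta N}\,\nu(G')\ge\tfrac12\,n^{-1}L^{-n}e^{\zeta N}\ge e^n
$$

for large $n$. So $G$ is large with probability tending to one.

**Step 6: Selection.** When $G$ is large, Steps 2 and 3 give a network $c$ with $(c,\phi^*(c))\in G$. By the definition of the sets $M_{ij}$, the network $c$ is an exact equilibrium at $\theta$. It also satisfies

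$$
d\big(\hat P(Z,c,\phi^*(c)),P\big)\le\eta/4+\eta+\eta/4\le2/k.
$$

An equilibrium always exists, because $\phi^*$ is a potential statistic. Select the equilibrium $y$ that minimizes $d(\hat P(Z,y,\phi^*(y)),P)$, breaking ties lexicographically. This rule is a measurable function of $(Z,A,\varepsilon)$ and does not depend on $k$. For every $k$, it gives $d(\hat P_n,P)\le2/k$ with probability tending to one. Hence $\theta\in\Theta_I(P;\phi^*)$, which proves (a).

**Step 7: The case $\gamma=0$.** Let $\theta=(\beta,0)\in\Theta^{\rm info}(P)$, and take the primitives from the first $n$ agents of a completion. The unique equilibrium is then the completion's network, whatever the statistic.

Let $\phi(y,Z)$ minimize $d(\hat P(Z,y,x),P)$ over $x\in(\mathcal X^{(n)})^N$, breaking ties lexicographically. This statistic may depend on a dyad's own link, which (2) permits. One candidate in the minimization is the completion's covariate array rounded to the grid. By (F3), its distance tends to zero in probability. So $\theta\in\Theta_I(P;\phi)$, which together with (a) proves (b). ∎

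### A.5 Proof of Theorem 3

For part (a), on the event of Lemma 2 the choice $(F,a,v)=(F_0,A,V)$ shows that $\theta_0\in\mathcal C_n$.

For part (b), note that $\kappa_n\to0$. By Theorem 1, $P$ has a completion at $(\theta_0,F_0)$. Let $M$ be a bound on $|\delta_{12}(\theta_0)|$. Then (C2) and (C3) give

$$
0<F_0(-M-A_1-A_2)\le W_{12}\le F_0(M-A_1-A_2)<1,
$$

so condition (ii) of Lemma 3 holds.

Suppose the claim fails for some $\eta$. Then along a subsequence, with outer probability bounded away from zero, $\mathcal C_n$ contains a point at distance more than $\eta$ from $\Theta^{\rm info}(P)$. Since $\hat P_n\to P$ in probability, we can pick one such realization for each large $n$ in the subsequence, in such a way that $\hat P_n\to P$.

Let $\theta_n$ be the offending point, and let $(F_n,a,v)$ certify that it lies in $\mathcal C_n$. By compactness, $(\theta_n,F_n)\to(\theta,F)\in\Theta\times\mathcal F$ along a further subsequence. Lemma 3 gives $\theta\in\Theta^{\rm info}(P)$. This contradicts the fact that every $\theta_n$ is at distance more than $\eta$ from that set. ∎
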